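\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\conv}{\stackrel{*}{\leftrightarrow}}
\newcommand{\red}{\stackrel{*}{\to}}
\newcommand{\step}{\mathrel{\triangleright}}
\newcommand{\name}[1]{\lceil #1 \rceil}
\newcommand{\code}{\mathrm{code}}

\begin{document}

\title{Multicommodity Flows and Limits of the\\
Weight-Decreasing Criterion for\\
Unique Normal Forms w.r.t.\ Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A term rewriting system (TRS) has unique normal forms w.r.t.\ conversion
(UNC) if no two distinct normal forms are convertible. The
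weight-decreasing criterion of Toyama and Oyamaguchi, generalized and
automated by Aoto and Toyama, proves UNC of a non-duplicating TRS by
closing each conditional critical pair with at most one use of each of its
assumptions. We ask how far this restriction can be relaxed. We show that
it suffices to use each assumption at most once \emph{on average} over
several closings, and that any larger average is unsound. We obtain an
exact answer for TRSs whose right-hand sides are constructor terms and
whose linearized rules overlap only at the root, between left-hand sides
that differ only in their variables. Such a TRS has UNC under every
extension by rules that pass the criterion if and only if each overlap,
including that of a rule with itself, admits a fractional multicommodity
flow. On this class the exact condition is decidable in polynomial time,
whereas the original condition asks for edge-disjoint paths and is
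NP-complete. We also give a right-linear TRS of seven rules that lacks UNC,
although congruence closure makes all its conditional critical pairs
trivial.
\end{abstract}

\section{Introduction}

Normal forms can serve as representatives of equivalence classes only if no
class contains two of them. A term rewriting system (TRS) with this
property is said to have unique normal forms w.r.t.\ conversion (UNC). The
usual way to UNC is through confluence. Rules with repeated variables on the
left-hand side, however, often destroy confluence and leave UNC intact. The
main tool for such rules is conditional linearization, which turns the
repetitions into convertibility conditions. Its basic consequence is the
following.

\begin{proposition}[\cite{KdV90,dV99}]
A TRS has UNC if its conditional linearization has no critical pair.
\end{proposition}

Chew's theorem \cite{Che81,MO01} also admits certain root overlaps, and
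Kahrs and Smith \cite{KS16} study TRSs that have no overlaps over infinite
terms. Another line of work restricts the depth of the rules.

\begin{proposition}[\cite{SO10}]
A shallow TRS without collapsing rules is confluent if all its critical
pairs are trivial.
\end{proposition}

The method behind this result has recently been extended to
non-E-overlapping weakly shallow TRSs \cite{SOO26}. None of the results
mentioned so far is used below. Our subject is the next criterion, which
allows overlaps at any position and rules of any depth.

\begin{proposition}[\cite{TO01}; {\cite[Theorem 18]{AT18}}]
\label{prop:wd}
A non-duplicating TRS has UNC if all its conditional critical pairs are
closed in the sense of Definition~\ref{def:closed}.
\end{proposition}

This is the \emph{weight-decreasing criterion} of Toyama and Oyamaguchi, in
the form given to it by Aoto and Toyama. The latter also showed that its
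hypothesis is decidable \cite[Theorem 19]{AT18} and implemented it in the
prover ACP.

A conditional critical pair $\Gamma \Rightarrow \langle s,t\rangle$ is
closed if $s$ and $t$ can be connected, in one of three prescribed ways, by
a few rewrite steps and the assumptions in $\Gamma$. Each assumption may be
used \emph{at most once}. The other two criteria that Aoto and Toyama derive
from conditional linearization have no such restriction, and there they
handle $\Gamma$ by congruence closure \cite[Section 3.3]{AT18}. One may
therefore suspect that the counting of assumptions is an artifact of the
proof by weights. We show that counting is unavoidable, but that it may be
done with fractions. Our results are as follows.

\begin{itemize}
\item Congruence closure cannot replace counting. We give a right-linear
TRS of seven rules without UNC, all of whose conditional critical pairs are
closed without any rewrite step if assumptions may be used twice
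(Example~\ref{ex:seven}).

\item Proposition~\ref{prop:wd} remains true, for all non-duplicating TRSs,
if each assumption is used at most once on average over a family of
closings (Theorem~\ref{thm:frac}). This is a proper generalization
(Example~\ref{ex:hex}). It becomes false for every average greater than one
(Corollary~\ref{cor:sharp}).

\item Our main result is a converse. Take two rules whose left-hand sides
differ only in their variables and whose right-hand sides are constructor
terms. They define a multicommodity flow problem. If it has no fractional
solution, then we can add rules that pass the original criterion and do not
overlap the given ones, so that the union lacks UNC
(Theorem~\ref{thm:nec}). If all right-hand sides of a TRS are constructor
terms and all its overlaps are root overlaps of this kind, the flow
condition is necessary and sufficient for UNC under all extensions that
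pass the criterion (Theorem~\ref{thm:exact}).

\item On that class of TRSs, the hypothesis of Proposition~\ref{prop:wd} is
NP-complete, while the exact condition is decidable in polynomial time
(Theorem~\ref{thm:complexity}).
\end{itemize}

The proof of Theorem~\ref{thm:frac} is the weight argument of \cite{TO01}
with an averaging step added. The converse uses three known ideas. The
first is the duality between multicommodity flows and metrics
\cite{Iri71,OK71}. The second is Fr\'echet's representation of a point of a
metric space by its distances to other points. The third is the double
fixed point by which Plotkin and Simpson showed that a Mal'cev operator is
inconsistent with the $\lambda$-calculus (see \cite{Sel03}). Their argument
copies terms freely. Our task is to extract the copying from an arbitrary
violated metric inequality, by rules that themselves satisfy
Proposition~\ref{prop:wd}.

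Section 2 fixes notation. Section 3 gives the first counterexamples and the
fractional criterion. Section 4 states the connection with flows, and
Section 5 presents the construction behind the converse. Section 6 deals
with complexity, and Section 7 lists what remains open. The remaining
proofs are in the Appendix.

\section{Preliminaries}

We use the standard terminology of term rewriting \cite{BN98}. TRSs are
finite. We write $|t|_x$ for the number of occurrences of the variable $x$
in $t$. A rule $l \to r$ is \emph{non-duplicating} if $|r|_x \le |l|_x$ for
all $x$, and a TRS is non-duplicating if all its rules are. The
\emph{defined symbols} of a TRS are the roots of its left-hand sides, and a
\emph{constructor term} is a term without defined symbols. Multiset union
and inclusion are written $\sqcup$ and $\sqsubseteq$, and $N\cdot\Gamma$ is
the union of $N$ copies of $\Gamma$.

Every term can be written uniquely as $L[x_1,\dots,x_n]$, where $L$ is a
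context without variables and $x_1,\dots,x_n$ are variables, not
necessarily distinct. We call $L$ the \emph{skeleton} of the term. The
letters $L$ and $C$ always denote skeletons.

The \emph{left-right separated linearization} \cite{TO01} of a rule
$L[x_1,\dots,x_n] \to r$ is the conditional rule
\[
L[\xi_1,\dots,\xi_n] \to r \;\Leftarrow\;
\xi_1 \approx x_1,\dots,\xi_n \approx x_n,
\]
where $\xi_1,\dots,\xi_n$ are distinct fresh variables. Take linearized
rules $l_1 \to r_1 \Leftarrow \Gamma_1$ and
$l_2 \to r_2 \Leftarrow \Gamma_2$ of a TRS $\R$, renamed apart, a
non-variable position $\pi$ of $l_2$, and a most general unifier $\mu$ of
$l_1$ and $l_2|_\pi$. Unless this is the root overlap of a rule with
itself, we call
\[
\Gamma_1\mu \sqcup \Gamma_2\mu \Rightarrow
\langle l_2[r_1]_\pi\mu,\; r_2\mu\rangle
\]
a \emph{conditional critical pair (CCP) of $\R$}.

Let $\Gamma$ be a multiset of equations, called \emph{assumptions}. To
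\emph{use} an assumption means to replace one occurrence of one of its
sides by the other side, without instantiating variables. We need three
judgements, all relative to a TRS $\R$.
\begin{itemize}
\item $\Gamma \Vdash s \sim_k t$ holds if $s$ can be transformed into $t$
by $k$ steps of $\leftrightarrow_\R$ and by uses of assumptions, in any
order, where each element of the multiset $\Gamma$ is used at most once.

\item $\Gamma \Vdash s \to_k t$ holds if $s = D[L[s_1,\dots,s_n]]$ and
$t = D[r\sigma]$ for a rule $L[x_1,\dots,x_n] \to r$, a context $D$ and a
substitution $\sigma$, and $\Gamma_i \Vdash s_i \sim_{k_i} x_i\sigma$ for
all $i$, where $\bigsqcup_i \Gamma_i \sqsubseteq \Gamma$ and
$k = 1+\sum_i k_i$.

\item $\Gamma \Vdash s \to_i \circ \sim_j t$ holds if
$\Gamma' \Vdash s \to_i u$ and $\Gamma'' \Vdash u \sim_j t$ for some $u$
and some $\Gamma' \sqcup \Gamma'' \sqsubseteq \Gamma$.
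\end{itemize}
These are the judgements of \cite[Figure 1]{AT18} in unfolded form. Indeed,
a conditional step of index $k$ unfolds into $k$ ordinary steps and uses of
assumptions, and an ordinary step is a conditional step whose conditions
hold by reflexivity.

\begin{definition}[\cite{AT18}]
\label{def:closed}
An expression $\Gamma \Rightarrow \langle s,t\rangle$ is \emph{closed} if
one of the following holds.
\begin{enumerate}
\item[(i)] $\Gamma \Vdash s \sim_k t$ for some $k \le 1$.
\item[(ii)] $\Gamma \Vdash s \to_2 t$ or $\Gamma \Vdash t \to_2 s$.
\item[(iii)] $\Gamma \Vdash s \to_i \circ \sim_j t$ and
$\Gamma \Vdash t \to_{i'} \circ \sim_{j'} s$, where $i+j \le 2$ and
$i'+j' \le 2$.
\end{enumerate}
\end{definition}

A closed expression stays closed when rules are added to $\R$.

\section{The weight-decreasing criterion revisited}

Definition~\ref{def:closed} limits two resources, rewrite steps and
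assumptions. Section~\ref{sec:examples} shows that the obvious ways of
granting more of either are unsound. Section~\ref{sec:frac} gives a sound
way.

\subsection{Unsound relaxations}
\label{sec:examples}

The bounds on rewrite steps are easily seen to be tight.

\begin{example}\upshape
In each of the following TRSs the normal forms $a$ and $b$ are convertible.
\begin{enumerate}
\item $\{e \to a,\ e \to b\}$. Its CCPs satisfy (i) with $k=2$.
\item $\{e \to c,\ e \to d,\ c \to a,\ d \to b,\ c \to I(e),\ d \to I(e),\
I(x) \to x\}$. The pair $\langle c,d\rangle$ satisfies (iii). The other
pairs satisfy (ii) with index $3$, because $\Vdash I(e) \to_3 a$ and
$\Vdash I(e) \to_3 b$.
\item $\{e \to c,\ e \to d,\ c \to a,\ d \to b,\ c \to c,\ d \to d\}$. The
pair $\langle c,d\rangle$ satisfies (iii) with bound $3$, and the other
pairs satisfy (i).
\end{enumerate}
\end{example}

For the assumptions we need the rules of a Mal'cev operator,
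\begin{equation}
\tag{M}
M(x,y,y) \to x, \qquad M(x',x',y') \to y'.
\end{equation}
Their CCP is closed by (i), since the chain
\[
x \approx \xi_1 \approx x' \approx \xi_2 \approx y \approx \xi_3 \approx y'
\]
uses each of its six assumptions once.

\begin{example}\upshape
\label{ex:seven}
Let $p,q,a,b$ be constants, and abbreviate $f(p,p,t,q,q)$ to $F(t)$.
Consider the right-linear TRS
\[
\left\{
\begin{array}{lcl}
f(x_1,x_2,y,y,y) &\to& g(x_1,x_2)\\
f(x,x,x,y_1,y_2) &\to& g(y_1,y_2)\\
M(x,y,y) &\to& x\\
M(x,x,y) &\to& y\\
g(c(x,y),z) &\to& M(x,F(z),y)\\
p &\to& c(F(p),a)\\
q &\to& c(b,F(q))
\end{array}
\right\}.
\]
The only overlaps are those of the two $M$-rules and of the two $f$-rules.
The CCP of the latter has the terms $g(x_1,x_2)$ and $g(y_1,y_2)$, and its
assumptions give
\[
x_j \approx \xi_j \approx x \approx \xi_3 \approx y \approx \xi_{3+j}
\approx y_j \qquad (j=1,2).
\]
So (i) would hold with $k=0$ if the two assumptions on $\xi_3$ could be
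used twice. On the other hand,
\begin{align*}
F(p) &\to g(q,q) \to g(c(b,F(q)),q) \to M(b,F(q),F(q)) \to b,\\
F(q) &\to g(p,p) \to g(c(F(p),a),p) \to M(F(p),F(p),a) \to a.
\end{align*}
Hence both $p$ and $q$ reduce to $c(b,a)$. It follows that
$b \conv F(p) \conv F(q) \conv a$, so UNC fails.
\end{example}

No rule of this TRS copies a variable. Nevertheless $F$ turns one
occurrence of $p$ or $q$ into two occurrences of the other constant, and
this amount of copying is enough.

\subsection{UNC by fractional closure}
\label{sec:frac}

An assumption can safely be used twice in one closing if there is another
closing that compensates for it.

\begin{definition}
\label{def:frac}
Let $N \ge 1$. A CCP $\Gamma \Rightarrow \langle s,t\rangle$ is
\emph{$N$-closed} if there are multisets $\Gamma_1,\dots,\Gamma_N$ such
that each $\Gamma_h \Rightarrow \langle s,t\rangle$ is closed and
\[
\Gamma_1 \sqcup \dots \sqcup \Gamma_N \sqsubseteq N\cdot\Gamma .
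\]
It is \emph{fractionally closed} if it is $N$-closed for some $N$.
\end{definition}

Thus $1$-closed means closed. Different $\Gamma_h$ may use different
clauses of Definition~\ref{def:closed}. The next theorem is proved in
Appendix~\ref{app}.

\begin{theorem}
\label{thm:frac}
A non-duplicating TRS has UNC if all its CCPs are fractionally closed.
\end{theorem}

\section{Overlaps as flow problems}

We now turn to overlaps in which the two left-hand sides differ only in how
they repeat their variables.

A \emph{network} is a finite undirected multigraph together with a list of
pairs of vertices $(u_1,v_1),\dots,(u_m,v_m)$, called \emph{demands}. It is
\emph{$N$-routable} if one can choose $N$ paths from $u_j$ to $v_j$ for
each $j$, repetitions allowed, so that every edge lies on at most $N$ of
these $Nm$ paths. It is \emph{routable} if it is $N$-routable for some
$N \ge 1$.

Thus $1$-routability is the edge-disjoint paths problem. Routability is
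solvability of the fractional multicommodity flow problem with unit
capacities and unit demands, because a solvable rational linear program has
a rational solution. Linear programming duality gives the following
classical fact.

\begin{proposition}[\cite{Iri71,OK71}; see {\cite[Chapter 70]{Sch03}}]
\label{prop:dual}
A network with edges $x_1y_1,\dots,x_ny_n$ and demands
$(u_1,v_1),\dots,(u_m,v_m)$ is routable iff
\[
\sum_{j=1}^m d(u_j,v_j) \;\le\; \sum_{i=1}^n d(x_i,y_i)
\]
for every pseudometric $d$ on its vertices with values in $\mathbb{N}$.
\end{proposition}

\begin{definition}
An \emph{aligned pair} of a TRS $\R$ consists of two rules
\[
L[x_1,\dots,x_n] \to r, \qquad L[y_1,\dots,y_n] \to r'
\]
of $\R$, renamed apart, such that the left-hand sides have the same
skeleton and $r,r'$ are constructor terms. The two rules may be copies of
the same rule.

Suppose that $r = C[u_1,\dots,u_m]$ and $r' = C[v_1,\dots,v_m]$ also have
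the same skeleton. The \emph{network of the pair} has the variables of the
two rules as vertices, one edge $x_iy_i$ for each $i$, and the demands
$(u_j,v_j)$. The pair is \emph{($N$-)routable} if $r$ and $r'$ have the
same skeleton and this network is ($N$-)routable.
\end{definition}

\begin{lemma}
\label{lem:flow}
(1) An aligned pair of two different rules is $N$-routable iff the CCP of
their root overlap is $N$-closed.
(2) An aligned pair of two copies of one rule is routable iff the rule is
non-duplicating.
\end{lemma}

So the two hypotheses of Theorem~\ref{thm:frac} are instances of one flow
condition.

\begin{example}\upshape
\label{ex:hex}
Consider
\[
\left\{
\begin{array}{lcl}
f(x_1,x_2,x_2,x_3,x_3,x_1) &\to& g(x_1,x_2)\\
f(y_1,y_1,y_2,y_2,y_3,y_3) &\to& g(y_2,y_3)
\end{array}
\right\}.
\]
The network is the hexagon $x_1y_1x_2y_2x_3y_3$, and the demands
$(x_1,y_2)$ and $(x_2,y_3)$ join opposite corners. Each path for the first
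demand shares an edge with each path for the second, so the CCP is not
closed. Taking both paths for both demands uses every edge twice, so the
CCP is $2$-closed.

Now put these rules in place of the $f$-rules of Example~\ref{ex:seven},
with $F(t) = f(p,p,t,q,q,q)$, say. The resulting non-terminating TRS has
UNC by Theorem~\ref{thm:frac}. Proposition~\ref{prop:wd} does not apply to
it: the other rules cannot help to close the CCP, since no skeleton of a
left-hand side occurs in $g(\square,\square)$.
\end{example}

To measure how far Proposition~\ref{prop:wd} can be improved, we ask which
sets of rules may be exempted from its test, while all other rules and
overlaps are tested as before.

\begin{definition}
A TRS $\SSS$, possibly over a larger signature, is a \emph{closed
extension} of $\R$ if $\SSS$ is non-duplicating and every CCP of
$\R \cup \SSS$ that involves a rule of $\SSS$ is closed relative to
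$\R \cup \SSS$.
\end{definition}

Exempting the rules of $\R$ and their overlaps with each other is sound
precisely if $\R \cup \SSS$ has UNC for every closed extension $\SSS$. The
following theorem, proved in Section~\ref{sec:construction}, is our main
result.

\begin{theorem}
\label{thm:nec}
Let $\R$ be a TRS with an aligned pair that is not routable. Then $\R$ has
a closed extension $\SSS$ such that $\R \cup \SSS$ does not have UNC.
Moreover, $\SSS$ alone satisfies the hypothesis of
Proposition~\ref{prop:wd}, and there is no CCP between a rule of $\R$ and a
rule of $\SSS$.
\end{theorem}

Call a TRS \emph{aligned} if all its right-hand sides are constructor terms
and each of its CCPs comes from the root overlap of an aligned pair. For
instance, a TRS with constructor right-hand sides is aligned if all
arguments of its left-hand sides are variables.

\begin{theorem}
\label{thm:exact}
For an aligned TRS $\R$ the following are equivalent.
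\begin{enumerate}
\item[(1)] $\R \cup \SSS$ has UNC for every closed extension $\SSS$ of $\R$.
\item[(2)] All aligned pairs of $\R$ are routable.
\item[(3)] $\R$ is non-duplicating and all its CCPs are fractionally closed.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:nec} gives (1)$\Rightarrow$(2), and Lemma~\ref{lem:flow}
gives (2)$\Rightarrow$(3). If (3) holds and $\SSS$ is a closed extension,
then $\R \cup \SSS$ is non-duplicating and all its CCPs are fractionally
closed. So Theorem~\ref{thm:frac} gives (1).
\end{proof}

The extensions in (1) need not be aligned. They may be recursive, may
overlap $\R$, and may define the constructors of $\R$.

\begin{corollary}
\label{cor:sharp}
(1) Proposition~\ref{prop:wd} becomes false if the single duplicating rule
$f(x) \to g(x,x)$ is admitted.
(2) For every real $\lambda > 1$, Theorem~\ref{thm:frac} becomes false if
$\Gamma_1 \sqcup \dots \sqcup \Gamma_N$ in Definition~\ref{def:frac} may
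contain each assumption up to $\lambda N$ times as often as $\Gamma$ does.
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:nec} to two copies of this rule.

For (2), choose $k$ with $1+1/k \le \lambda$. Let $\R$ consist of
\begin{align*}
f(x_1,\dots,x_{k+1},y,\dots,y) &\to g(x_1,\dots,x_{k+1}),\\
f(x,\dots,x,y_1,\dots,y_{k+1}) &\to g(y_1,\dots,y_{k+1}),
\end{align*}
where $x$ and $y$ occur $2k+1$ times each. The network has the edges $x_jx$
and $yy_j$, and $k$ parallel edges between $x$ and $y$. All $k+1$ demands
must cross these $k$ edges, so the pair is not routable and
Theorem~\ref{thm:nec} applies. But the relaxed condition holds with $N=k$:
in the $h$-th closing, use the $h$-th parallel edge twice and every other
edge once.
\end{proof}

\section{Disproving UNC from a violated metric inequality}
\label{sec:construction}

We now construct the extension of Theorem~\ref{thm:nec}. If the right-hand
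sides of the pair have different skeletons, substitute one variable for all
variables of both rules. The left-hand sides become equal and the
right-hand sides become distinct normal forms, so $\SSS = \emptyset$ will
do. Hence we may assume that the pair is
\[
L[x_1,\dots,x_n] \to C[u_1,\dots,u_m], \qquad
L[y_1,\dots,y_n] \to C[v_1,\dots,v_m].
\]
By Proposition~\ref{prop:dual} there is an integer pseudometric $d$ on its
variables with
\begin{equation}
\label{eq:gap}
K := \sum_{i=1}^n d(x_i,y_i) \;<\; \sum_{j=1}^m d_j,
\qquad\text{where } d_j := d(u_j,v_j).
\end{equation}
After doubling $d$ we may assume that all its values are even.

The plan is as follows. Two constants $p_0,p_1$ act as bits. We represent
the variables of the pair by terms, so that changing $d(x_i,y_i)$ bits
moves the $i$-th argument from $x_i$ to $y_i$. We then read $d_j$ changed
bits off the $j$-th result. By \eqref{eq:gap}, this turns $K$ equal bits
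into $K+1$ equal bits, and the spare bit drives an argument like that of
Example~\ref{ex:seven}. Plain tuples of bits would represent only Hamming
distances. They are not enough, because the cut condition does not imply
routability \cite{OS81}. We therefore use one function symbol for each edge
of a graph that realizes $d$.

\subsection{The extension}

Identify variables at distance $0$, and join any two remaining points $x,y$
by a new path of length $d(x,y)$. Call the resulting graph $H$. By the
triangle inequality, distance in $H$ extends $d$, and we denote it by $d$
as well. The graph $H$ is connected, and it has an edge because some $d_j$
is positive. As all the new paths have even length, $H$ has a proper
colouring $\varepsilon$ by $0$ and $1$ in which all original points have
colour $0$. Writing $\overline{k}$ for $k \bmod 2$, we have
\begin{equation}
\label{eq:parity}
\varepsilon(w) = \overline{d(u_j,w)}
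\qquad\text{for all $j$ and all vertices $w$.}
\end{equation}
In particular, the two ends of an edge $e$ have distances $h-1$ and $h$
from $u_j$ for some $h \ge 1$. We call $h$ the \emph{$j$-level} of $e$.

Let $\ell = \max_j d_j$, and write $t^\ell$ for a list of $\ell$ copies of
$t$. We use the following fresh function symbols: constants $a,b,p_0,p_1$;
symbols $c,M,U,W,Q$ of arities $2,3,1,m,K+1$; a symbol $E_e$ of arity
$2\ell+1$ for each edge $e$ of $H$; and symbols $P_j,T_j$ of arities
$1,d_j$ for each $j$.

For each vertex $w$ fix an edge $e$ at $w$, and put
\[
\name{w} = E_e(p_{\varepsilon(w)},\,p_0^\ell,\,p_1^\ell).
\]
For $k \ge 1$ put $\nu_k(t) = t$ if $k$ is odd, and
$\nu_k(t) = M(p_0,t,p_1)$ if $k$ is even.

For each $i$ choose a shortest path $x_i = w_0, w_1,\dots,w_q = y_i$ in
$H$, with edges $e_1,\dots,e_q$. With fresh variables $z_{i,k}$, define
\begin{align*}
t_{i,0} &= \name{w_0},\\
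t_{i,k} &= M\bigl(t_{i,k-1},\ \name{w_{k-1}},\
E_{e_k}(\nu_k(z_{i,k}),\,p_0^\ell,\,p_1^\ell)\bigr)
\qquad (1 \le k \le q),
\end{align*}
and let $t_i = t_{i,q}$. The term
\[
F = U(L[t_1,\dots,t_n])
\]
is linear and has exactly $K$ variables, which we also list as
$z_1,\dots,z_K$. Let $\theta_0$ map all of them to $p_0$, and let
$\theta_1$ map all of them to $p_1$. The TRS $\SSS$ is given in
Figure~\ref{fig:S}.

\begin{figure}[ht]
\begin{description}
\item[(M)] $M(x,y,y) \to x$ and $M(x,x,y) \to y$.

\item[(E)] For each vertex $w$ and each ordered pair of distinct edges
$e,e'$ at $w$:
\[
E_e(\alpha_{\varepsilon(w)},\,\alpha_0^\ell,\,\alpha_1^\ell) \to
E_{e'}(\alpha_{\varepsilon(w)},\,\alpha_0^\ell,\,\alpha_1^\ell).
\]

\item[(P)] For each $j$ and each edge $e$, with $h$ the $j$-level of $e$:
\[
P_j(E_e(z,\ \alpha_{0,1},\dots,\alpha_{0,\ell},\
\alpha_{1,1},\dots,\alpha_{1,\ell})) \to T_j(\gamma_1,\dots,\gamma_{d_j}),
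\]
where $\gamma_k$ is $\alpha_{\overline{k},\,k}$ if $k<h$, is $z$ if $k=h$,
and is $\alpha_{\overline{k-1},\,k}$ if $k>h$.

\item[(U)] $U(C[\beta_1,\dots,\beta_m]) \to
W(P_1(\beta_1),\dots,P_m(\beta_m))$.

\item[(W)] With $s_0,\dots,s_K$ the first $K+1$ of the terms
$\nu_k(\beta_{j,k})$ ($1 \le j \le m$, $1 \le k \le d_j$) in some fixed
order:
\[
W(T_1(\beta_{1,1},\dots,\beta_{1,d_1}),\dots,
T_m(\beta_{m,1},\dots,\beta_{m,d_m})) \to Q(s_0,\dots,s_K).
\]

\item[(Q)] $Q(c(x,y),z_1,\dots,z_K) \to M(a,\,M(x,F,y),\,b)$.

\item[(B)] $p_0 \to c(F\theta_0,a)$ and $p_1 \to c(b,F\theta_1)$.
\end{description}
\caption{The extension $\SSS$. The letters $x,y,z,\alpha,\beta$, with or
without indices, denote variables. Rule (W) exists because of
\eqref{eq:gap}.}
\label{fig:S}
\end{figure}

\subsection{Correctness}

The rules (E) glue the edges of $H$ together. The first lemma says that the
rules (P) respect this gluing. For terms $s_0,s_1$ and a vertex $w$, let
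$\code_j(w;s_0,s_1)$ be the term with root $T_j$ whose $k$-th argument is
\[
s_{\overline{k}} \quad\text{if } k \le d(u_j,w), \qquad\qquad
s_{\overline{k-1}} \quad\text{if } k > d(u_j,w).
\]

\begin{lemma}
\label{lem:code}
For every edge $e$ at $w$, the rule (P) for $j$ and $e$ rewrites
$P_j(E_e(s_{\varepsilon(w)},s_0^\ell,s_1^\ell))$ to $\code_j(w;s_0,s_1)$.
\end{lemma}

\begin{lemma}
\label{lem:closed}
$\SSS$ is non-duplicating, all its CCPs are closed relative to $\SSS$, and
there is no CCP between a rule of $\R$ and a rule of $\SSS$.
\end{lemma}

\begin{lemma}
\label{lem:amplify}
In $\R \cup \SSS$ we have $F\theta_0 \conv Q(p_0,\dots,p_0)$ and
$F\theta_1 \conv Q(p_1,\dots,p_1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Lemma~\ref{lem:closed}, only the failure of UNC remains to be shown.
Lemma~\ref{lem:amplify} and the rules (B), (Q), (M) give
\begin{align*}
F\theta_0 &\conv Q(c(F\theta_0,a),p_0,\dots,p_0)\\
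&\to M(a,M(F\theta_0,F\theta_0,a),b) \to M(a,a,b) \to b,\\
F\theta_1 &\conv Q(c(b,F\theta_1),p_1,\dots,p_1)\\
&\to M(a,M(b,F\theta_1,F\theta_1),b) \to M(a,b,b) \to a.
\end{align*}
By (B) again, $p_0 \conv c(b,a) \conv p_1$. Hence
$b \conv F\theta_0 \conv F\theta_1 \conv a$, and $a,b$ are distinct normal
forms.
\end{proof}

\section{Automation}

On aligned TRSs, the more general criterion is also the easier one to
check, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{thm:complexity}
(1) It is NP-complete to decide whether an aligned TRS satisfies the
hypothesis of Proposition~\ref{prop:wd}. Hardness holds already for two
right-linear rules $f(\vec x\,) \to g(\vec u\,)$ and
$f(\vec y\,) \to g(\vec v\,)$ whose arguments are all variables.
(2) It is decidable in polynomial time whether an aligned TRS satisfies the
conditions of Theorem~\ref{thm:exact}.
\end{theorem}

\begin{proof}
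(1) By Lemma~\ref{lem:flow}, edge-disjoint paths certify that a CCP is
closed, so the problem is in NP. For hardness we reduce from the undirected
edge-disjoint paths problem, which is NP-complete \cite{EIS76}. Take a
loopless network with demands $(s_j,t_j)$, $1 \le j \le m$. Regard its
vertices and its edges as variables, and add variables $u_j,s_j',v_j$. List
the pairs
\[
(w,e) \text{ for each edge $e$ and each end $w$ of $e$}, \qquad
(u_j,s_j'),\ (s_j,s_j'),\ (t_j,v_j) \text{ for each } j
\]
as $(x_1,y_1),\dots,(x_n,y_n)$. The rules
$f(x_1,\dots,x_n) \to g(u_1,\dots,u_m)$ and
$f(y_1,\dots,y_n) \to g(v_1,\dots,v_m)$ are right-linear and share no
variable. Their network is the given one, with every edge subdivided and
with a private pendant path at each end of each demand. So for every $N$ it
is $N$-routable iff the given network is. Now apply Lemma~\ref{lem:flow}
with $N=1$.

(2) There are quadratically many aligned pairs. Routability of each is a
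fractional multicommodity flow problem, which linear programming solves in
polynomial time \cite[Chapter 70]{Sch03}.
\end{proof}

In particular, the problem shown decidable in \cite[Theorem 19]{AT18} is
NP-hard.

\section{Conclusion}

The step bounds of the weight-decreasing criterion cannot be raised,
duplication cannot be admitted, and assumptions cannot be reused freely.
Assumptions can be shared fractionally, and for aligned TRSs this is
exactly as far as the criterion can be relaxed.

Three questions remain. First, our converse does not cover inner overlaps,
left-hand sides with different skeletons, or right-hand sides with defined
symbols. For these, Theorem~\ref{thm:frac} is only a sufficient condition.
Second, we do not know whether fractional closure of an arbitrary CCP is
decidable. For each fixed $N$, closure can be tested by running the
procedure of \cite{AT18} on the finitely many splittings of $N\cdot\Gamma$.
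Third, the rules (E) are the only rules of our extension that are not
right-linear. We do not know whether they can always be avoided, as they
are in Example~\ref{ex:seven}.

\appendix

\section{Omitted Proofs}
\label{app}

We begin with Theorem~\ref{thm:frac}. Fix a non-duplicating TRS $\R$ whose
CCPs are fractionally closed. Let $\delta(s,t) \in \mathbb{N}\cup\{\infty\}$
be the least number of steps in a conversion between $s$ and $t$. The
function $\delta$ is symmetric, satisfies the triangle inequality, and does
not increase when both terms are put into the same context.

For $k \in \mathbb{N}$, write $s \step_k t$ if there are a rule
$L[x_1,\dots,x_n] \to r$, a context $D$ and a substitution $\sigma$ with
\begin{equation}
\label{eq:step}
s = D[L[s_1,\dots,s_n]], \qquad t = D[r\sigma], \qquad
1+\sum_{i=1}^n \delta(s_i,x_i\sigma) \le k .
\end{equation}
This corresponds to a conditional step of weight at most $k$ in
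\cite{TO01}. It implies $k \ge 1$ and $\delta(s,t) \le k$. Also,
$s \to_\R t$ implies $s \step_1 t$.

For a substitution $\theta$, let
$\|\Gamma\|_\theta = \sum_{u \approx v \in \Gamma} \delta(u\theta,v\theta)$,
counted with multiplicity, and suppose that it is finite. Apply $\theta$ to
a derivation from $\Gamma$, and replace each use of an assumption by a
shortest conversion. This shows that
\begin{equation}
\label{eq:inst}
\begin{aligned}
\Gamma \Vdash s \sim_j t &\quad\text{implies}\quad
\delta(s\theta,t\theta) \le j+\|\Gamma\|_\theta,\\
\Gamma \Vdash s \to_j t &\quad\text{implies}\quad
s\theta \step_{j+\|\Gamma\|_\theta} t\theta .
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:peak}
Let $s \step_{k_1} t_1$ and $s \step_{k_2} t_2$, and put $k = k_1+k_2$.
Then one of the following holds:
\begin{enumerate}
\item[(a)] $\delta(t_1,t_2) < k$;
\item[(b)] $t_2 \step_k t_1$;
\item[(c)] $t_1 \step_i t'$ and $i+\delta(t',t_2) \le k$ for some $i$ and
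$t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $t_1 \step_k t_2$ is a special case of (c). We compare the
positions of the two skeletons in $s$.

\emph{Parallel positions.} Performing both steps gives a term $t'$ with
$t_1 \step_{k_2} t'$ and $t_2 \step_{k_1} t'$. So (c) holds.

\emph{One step is at or below a hole of the other skeleton.} Suppose that
the first step is as in \eqref{eq:step} and the second replaces $s_i$ by
$s_i'$. Then $\delta(s_i',x_i\sigma) \le k_2+\delta(s_i,x_i\sigma)$, so
$t_2 \step_k t_1$. With the roles exchanged we get $t_1 \step_k t_2$.

\emph{The same rule at the same position.} Then $t_1 = D[r\sigma]$ and
$t_2 = D[r\tau]$. Since the rule is non-duplicating,
\begin{align*}
\delta(t_1,t_2)
&\le \sum_{x \text{ in } r} |r|_x\,\delta(x\sigma,x\tau)
\le \sum_i \delta(x_i\sigma,x_i\tau)\\
&\le \sum_i \bigl(\delta(s_i,x_i\sigma)+\delta(s_i,x_i\tau)\bigr)
\le k-2 .
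\end{align*}
So (a) holds.

\emph{Any other overlap.} Rename the two linearized rules apart. Map their
variables $\xi_i$ to the subterms of $s$ at the holes, and map their other
variables as in the two steps. This substitution unifies the overlapping
parts, so it factors through the most general unifier. Hence there are a
CCP $\Gamma \Rightarrow \langle u,v\rangle$, a context $D$ and a
substitution $\theta$ with
\[
\{t_1,t_2\} = \{D[u\theta],D[v\theta]\}, \qquad
\|\Gamma\|_\theta \le (k_1-1)+(k_2-1) = k-2 .
\]
Take $\Gamma_1,\dots,\Gamma_N$ as in Definition~\ref{def:frac}. Then
$\sum_h \|\Gamma_h\|_\theta \le N\|\Gamma\|_\theta$, so
$\|\Gamma_h\|_\theta \le k-2$ for some $h$. Apply \eqref{eq:inst} to the
closing of $\Gamma_h \Rightarrow \langle u,v\rangle$. Clause (i) gives (a).
Clause (ii) gives $t_2 \step_k t_1$ or $t_1 \step_k t_2$. The half of
clause (iii) that starts on the side of $t_1$ gives (c).
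\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Suppose that UNC fails. Choose distinct convertible normal forms $a,b$ with
$n_0 = \delta(a,b)$ minimal.

\emph{Claim 1. If $s \step_k t$ and $k \le n_0$, then $s$ is not a normal
form.} Suppose that it is, and use the notation of \eqref{eq:step}. The
$s_i$ are normal forms. If $i \ne j$ and $x_i = x_j$, then
$\delta(s_i,s_j) \le k-1 < n_0$, so $s_i = s_j$ by minimality. Thus
$L[s_1,\dots,s_n]$ is a redex, a contradiction.

\emph{Claim 2. If $1 \le \delta(t,b) \le n_0$, then $t \step_i t'$ and
$i+\delta(t',b) \le \delta(t,b)$ for some $i$ and $t'$.} We use induction
on $\delta(t,b)$. If a shortest conversion from $t$ to $b$ starts with a
forward step, we are done. Otherwise its first step shows that there are
$u$ and $k$ with
\[
u \step_k t, \qquad k+\delta(u,b) \le \delta(t,b).
\]
Choose them with $k$ maximal. By Claim 1 we have $u \ne b$. The induction
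hypothesis gives $u \step_j u'$ with $j+\delta(u',b) \le \delta(u,b)$.
Hence
\[
k+j+\delta(u',b) \le \delta(t,b).
\]
Apply Lemma~\ref{lem:peak} with $t_1 = t$ and $t_2 = u'$. Case (a)
contradicts the triangle inequality. Case (b) contradicts the maximality of
$k$. Case (c) gives the claim.

Claim 2 for $t=a$ contradicts Claim 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
(1) Up to the order of its terms, the CCP is
$\Gamma \Rightarrow \langle r,r'\rangle$, where $\Gamma$ consists of the
$2n$ distinct equations $\xi_i \approx x_i$ and $\xi_i \approx y_i$. These
are the edges $x_iy_i$, each subdivided by $\xi_i$.

Let $\Delta$ be any multiset of these equations. Using one of them does not
change the skeleton of a term. Since $r$ and $r'$ contain no defined
symbol, clauses (ii) and (iii) fail for
$\Delta \Rightarrow \langle r,r'\rangle$. So does (i) with $k=1$, because
both ends of the single rewrite step would be constructor terms. Hence
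$\Delta \Rightarrow \langle r,r'\rangle$ is closed iff
$\Delta \Vdash r \sim_0 r'$.

Each use of an assumption changes the variable in exactly one hole. So
$\Delta \Vdash r \sim_0 r'$ holds iff $r = C[u_1,\dots,u_m]$ and
$r' = C[v_1,\dots,v_m]$ for one skeleton $C$, and $\Delta$ includes the
multiset union of the edges of $m$ walks, the $j$-th from $u_j$ to $v_j$.
Walks can be shortened to paths, and such a path uses both halves of a
subdivided edge or neither. Applying this to $\Gamma_1,\dots,\Gamma_N$
gives the claim, with $\Gamma_h$ corresponding to the $h$-th path of every
demand.

(2) Let the rule be $l \to r$. Each variable $x$ of $l$ forms a component
of the network together with its copy. This component has $|l|_x$ parallel
edges and $|r|_x$ demands, so it is routable iff $|r|_x \le |l|_x$, and
then it is $1$-routable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $h$ be the $j$-level of $e$, so that $d(u_j,w)$ is $h-1$ or $h$. The
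$k$-th argument of the reduct is $s_{\overline{k}}$ for $k<h$ and
$s_{\overline{k-1}}$ for $k>h$, as required. For $k=h$ it is
$s_{\varepsilon(w)}$. By \eqref{eq:parity}, this is $s_{\overline{h}}$ if
$d(u_j,w)=h$, and $s_{\overline{h-1}}$ if $d(u_j,w)=h-1$, again as
required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The rules (E) have the same argument list on both sides, and all other
rules of $\SSS$ are right-linear. So $\SSS$ is non-duplicating.

The defined symbols of $\SSS$ are fresh. The only symbols of $\R$ in
left-hand sides of $\SSS$ are those of $C$, and they are not defined. Hence
there is no CCP between $\R$ and $\SSS$. The only defined symbols below the
root of a left-hand side of $\SSS$ are the $E_e$ in (P). Two different
rules (P) differ in $P_j$ or in $E_e$. This leaves three kinds of CCPs.

\emph{(M) with (M).} This CCP was closed in Section~\ref{sec:examples}.

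\emph{(E) with (E).} Write the two rules as
$E_e(\vec\eta\,) \to E_{e'}(\vec\eta\,)$ and
$E_e(\vec\zeta\,) \to E_{e''}(\vec\zeta\,)$, where $\vec\eta$ and
$\vec\zeta$ are lists of variables. The CCP has the assumptions
$\xi_i \approx \eta_i$ and $\xi_i \approx \zeta_i$, and the terms
$E_{e'}(\vec\eta\,)$ and $E_{e''}(\vec\zeta\,)$. The reverse of a rule (E)
is again a rule (E). Therefore
\[
E_{e'}(\vec\eta\,) \to_1 E_e(\vec\eta\,) \sim_0 E_e(\vec\xi\,)
\sim_0 E_e(\vec\zeta\,) \sim_1 E_{e''}(\vec\zeta\,),
\]
where the two rewrite steps use no assumption and the middle part uses each
assumption once. The same holds with the two rules exchanged, so (iii) is
satisfied.

\emph{(E) inside (P).} Let the rule (E) be
$E_e(\vec\eta\,) \to E_{e'}(\vec\eta\,)$, where $e,e'$ meet at $w$ and
$\vec\eta = (\alpha_{\varepsilon(w)},\alpha_0^\ell,\alpha_1^\ell)$. Let the
rule (P) be $P_j(E_e(\vec\zeta\,)) \to r$. Here the variables $\vec\zeta$
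are distinct and $r$ is linear. The CCP has the assumptions
$\xi_i \approx \eta_i$ and $\xi_i \approx \zeta_i$, and the terms
$P_j(E_{e'}(\vec\eta\,))$ and $r$. Let $\sigma$ map each $\zeta_i$ to
$\eta_i$. Lemma~\ref{lem:code}, applied to $e'$ and to $e$, gives
\[
P_j(E_{e'}(\vec\eta\,)) \to \code_j(w;\alpha_0,\alpha_1) = r\sigma .
\]
Each $\zeta_i$ occurs at most once in $r$. So $r\sigma$ is turned into $r$
by using each chain $\eta_i \approx \xi_i \approx \zeta_i$ at most once.
Thus (i) holds with $k=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Since $M(p_0,p_0,p_1) \to p_1$ and $M(p_0,p_1,p_1) \to p_0$, we have
\begin{equation}
\label{eq:nu}
\nu_k(p_\iota) \red p_{\overline{\iota+k-1}}
\qquad (\iota \in \{0,1\},\ k \ge 1).
\end{equation}
By (E), the term $E_e(p_{\varepsilon(w)},p_0^\ell,p_1^\ell)$ is convertible
with $\name{w}$ for every edge $e$ at $w$.

Fix $i$, and let $w_0,\dots,w_q$ be the path chosen for it. Then
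$\varepsilon(w_k) = \overline{k}$. We show by induction on $k$ that
\[
t_{i,k}\theta_0 \conv \name{w_0}, \qquad
t_{i,k}\theta_1 \conv \name{w_k}.
\]
This is trivial for $k=0$. For $k \ge 1$, by \eqref{eq:nu} the third
argument of $t_{i,k}$ is convertible with $\name{w_{k-1}}$ under $\theta_0$
and with $\name{w_k}$ under $\theta_1$. Hence
\begin{align*}
t_{i,k}\theta_0 &\conv M(\name{w_0},\name{w_{k-1}},\name{w_{k-1}})
\to \name{w_0},\\
t_{i,k}\theta_1 &\conv M(\name{w_{k-1}},\name{w_{k-1}},\name{w_k})
\to \name{w_k}.
\end{align*}
Thus $t_i\theta_0 \conv \name{x_i}$ and $t_i\theta_1 \conv \name{y_i}$. The
two rules of the aligned pair now give
\begin{align*}
F\theta_0 &\conv U(L[\name{x_1},\dots,\name{x_n}])
\to U(C[\name{u_1},\dots,\name{u_m}]),\\
F\theta_1 &\conv U(L[\name{y_1},\dots,\name{y_n}])
\to U(C[\name{v_1},\dots,\name{v_m}]).
\end{align*}
Apply (U), and then Lemma~\ref{lem:code} to each argument of $W$. In the
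first line the $j$-th argument becomes $\code_j(u_j;p_0,p_1)$, whose $k$-th
argument is $p_{\overline{k-1}}$. In the second line it becomes
$\code_j(v_j;p_0,p_1)$, whose $k$-th argument is $p_{\overline{k}}$,
because $k \le d_j = d(u_j,v_j)$. Finally apply (W). By \eqref{eq:nu} we
have $\nu_k(p_{\overline{k-1}}) \red p_0$ and
$\nu_k(p_{\overline{k}}) \red p_1$. So the first line ends in
$Q(p_0,\dots,p_0)$ and the second in $Q(p_1,\dots,p_1)$.
\end{proof}

\end{document}
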